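\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\I}{^{\mathrm{I}}}
\newcommand{\II}{^{\mathrm{II}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bbbr}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}

\title{Merging of opinions for many divergences at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk's non-asymptotic theorem on merging of opinions relates the capital
  won by betting against two forecasters to the cumulative
  $\alpha$-divergence between their forecasts, using a separate strategy for
  each $\alpha$. We find how much is lost when one strategy has to serve many
  $\alpha$, assuming that the forecasts are mutually absolutely continuous at
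  each step. For a non-degenerate compact interval of orders in $(-1,1)$, a
  countably infinite observation space, $N$ steps, and cumulative
  $0$-divergence at most $V\ge1$, the minimax loss of logarithmic capital is
  $(1-2^{-N})\ln V+O(1)$, uniformly in $N$ and $V$. For binary observations
  and $N\ge\log_2V$ it is $\ln V+O(1)$, twice the usual cost of one
  parameter. Analogous results hold for $\alpha<-1$ and for logarithmic
  pooling of any fixed number of forecasts. On the whole of $(-1,1)$ a
  further penalty depending on $\alpha$ is unavoidable, and an integral test
  tells which regular penalties suffice.
\end{abstract}

\section{Introduction}

Two forecasters who both do well must eventually agree. For forecasts of the
infinite future, the classical theorem of this kind is due to \citet{BD}. For
forecasts of the next observation, the criteria of \citet{Kak} and
\citet{KLS} express agreement through Hellinger integrals. \citet{Daw} named
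the phenomenon Jeffreys's law.

\citet[Theorem~2]{V09} turned these criteria into exact statements about a
betting game. For each $\alpha\in(-1,1)$, two sceptics can make a weighted
mean of their logarithmic capitals equal to a multiple of the cumulative
$\alpha$-divergence between the forecasts. For each $\alpha<-1$, one sceptic
can enforce a converse inequality whatever the other does. In both cases
$\alpha$ has to be chosen before the game, although the most informative
$\alpha$ is known only after it. Vovk deals with this in his Theorem~3 by
mixing over a sequence of orders tending to $-1$, under the assumption of
bounded likelihood ratios. The later treatments known to us
(\citealt{DV}; \citealt{SV}, Sect.~10.7; \citealt{V23}) do not determine how
closely one strategy can satisfy the inequalities for all orders in an
interval. We answer this question to within an additive constant, for
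forecasts that are mutually absolutely continuous at each step.

The question leads to competing, under logarithmic loss, with the normalized
weighted geometric means of the forecasts, their \emph{logarithmic pools}.
For a fixed regular model with $d$ parameters in a compact set, the regret
over $N$ observations is $\frac d2\ln N+O(1)$ \citep{Sht,Ris}. This suggests
the answer $\frac12\ln V$, where $V$ is the cumulative divergence. We show
that, on a countably infinite observation space, the coefficient is $\frac12$
in a game of one step, $\frac34$ in a game of two steps, and $1-2^{-N}$ in a
game of $N$ steps. For $d+1$ forecasters it is $d(1-2^{-N})$.

The closest results we know are in online learning. Bayesian mixtures give
logarithmic regret in logistic regression \citep{KN,Fos}, and \citet{Sha}
proves upper and lower bounds with leading term $\frac d2\ln N$. \citet{Wu}
construct a Lipschitz class for which the coefficient is $d$ rather than
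$\frac d2$. These bounds are stated in terms of the number of observations
and a priori bounds on features or derivatives. Our bounds involve the
realized divergence, and our lower bounds stay within exponential families.
\citet{NR} study logarithmic pooling in a different game, in which the
weights are chosen before the forecasts are seen and the forecasters are
calibrated. The upper bounds below that come from plain mixtures are
standard in method. The main contributions are the lower bounds and the
strategy attaining the coefficient $1-2^{-N}$.

\section{The price of uniformity in the order}\label{sec:main}

Let $\Omega$ be a measurable space of observations. Throughout the paper, the
forecasts at step $n$ are given by probability densities
$\Omega\to(0,\infty)$ with respect to a common $\sigma$-finite measure $Q_n$,
which is announced with them. With this restriction, and with finite bets,
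the game of \citet{V09} is as follows.

\medskip
\noindent\textsc{Competitive testing protocol}

\noindent\textbf{Players:} Forecasters I and II, Sceptics I and II, Reality

\noindent Both Sceptics start from unit capital, $\K\I_0=\K\II_0=1$.
At step $n=1,2,\dots$:
\begin{quote}
  The Forecasters choose densities $\beta\I_n$ and $\beta\II_n$.\\
  Sceptic II chooses a finite bet $f\II_n\ge0$ with
  $\int f\II_n\beta\II_n\dd Q_n=1$.\\
  Sceptic I chooses a finite bet $f\I_n\ge0$ with
  $\int f\I_n\beta\I_n\dd Q_n=1$.\\
  Reality chooses $\omega_n\in\Omega$.\\
  The capitals become $\K\I_n=\K\I_{n-1}f\I_n(\omega_n)$ and
  $\K\II_n=\K\II_{n-1}f\II_n(\omega_n)$.
\end{quote}

Each player sees all earlier moves. For $\alpha\ne\pm1$ the cumulative
\emph{$\alpha$-divergence}, in its logarithmic form, is
\[
  D^{[\alpha]}_N:=\frac{4}{\alpha^2-1}\sum_{n=1}^N
  \ln\int(\beta\I_n)^{\frac{1-\alpha}2}(\beta\II_n)^{\frac{1+\alpha}2}\dd Q_n .
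\]
Define the \emph{target}, the \emph{gain} and the \emph{shortfall} of order
$\alpha$ by
\begin{gather*}
  E_N(\alpha):=\frac{1-\alpha^2}{4}D^{[\alpha]}_N,\qquad
  G_N(\alpha):=\frac{1-\alpha}2\ln\K\I_N+\frac{1+\alpha}2\ln\K\II_N,\\
  \Delta_N(\alpha):=E_N(\alpha)-G_N(\alpha).
\end{gather*}
By Vovk's Theorem~2, the two Sceptics can ensure $\Delta_N(\alpha)=0$ for any
one $\alpha\in(-1,1)$, and Sceptic~I can ensure $\Delta_N(\alpha)\le0$ for
any one $\alpha<-1$.

Now let $A$ be a compact interval of positive length. We consider two cases,
each with a reference order $\gamma$ and a \emph{team} of players.
\begin{itemize}
\item[(a)] $A\subset(-1,1)$, $\gamma=0$, and the team consists of both
  Sceptics.
\item[(b)] $A\subset(-\infty,-1)$, $\gamma<\min A$, and the team consists of
  Sceptic~I.
\end{itemize}
All other players are the team's \emph{opponents}. Upper bounds whose
right-hand side is infinite are regarded as true. The following theorem is
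proved in Sect.~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
  In each of the cases (a) and (b) there is a constant $C$, depending only on
  $A$ and $\gamma$, with the following properties.
  \begin{enumerate}
  \item For any $\Omega$ and $N\ge1$, the team has a strategy ensuring
    \[
      \sup_{\alpha\in A}\Delta_N(\alpha)
      \le(1-2^{-N})\ln\bigl(1+D^{[\gamma]}_N\bigr)+C .
    \]
    With $1$ in place of $1-2^{-N}$, one strategy works for all $N$.
  \item If $\Omega=\{0,1,2,\dots\}$, then for any $N\ge1$ and $V\ge1$ the
    opponents have a joint strategy ensuring $D^{[\gamma]}_N\le V$ and
    \[
      \sup_{\alpha\in A}\Delta_N(\alpha)\ge(1-2^{-N})\ln V-C .
    \]
  \item If $\Omega=\{0,1\}$, then for any $N\ge1$ and $V\in[1,2^N]$ the
    opponents have a joint strategy ensuring $D^{[\gamma]}_N\le V$ and
    \[
      \sup_{\alpha\in A}\Delta_N(\alpha)\ge\ln V-C .
    \]
  \end{enumerate}
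\end{theorem}

To see why uniformity is wanted, suppose that all terms are finite and solve
the definition of the shortfall for Sceptic~II's capital:
\[
  \ln\K\II_N=\frac{1-\alpha}2D^{[\alpha]}_N
  -\frac{1-\alpha}{1+\alpha}\ln\K\I_N-\frac{2}{1+\alpha}\Delta_N(\alpha).
\]
An upper bound on the shortfall bounds $\K\II_N$ from below in case~(a) and
from above in case~(b). Part~1 lets us optimize these bounds over
$\alpha\in A$ after seeing the forecasts and $\K\I_N$. Parts~2 and~3 show
that the charge for this cannot be reduced, however short $A$ is.

\begin{remark}
  Some relation between $N$ and $V$ is needed in Part~3. If the Sceptics
  stake half of their capital on each of the two observations, the shortfall
  in case~(a) is at most $N\ln2$; this follows from \eqref{eq:identity}
  below.
\end{remark}

\section{Competing with logarithmic pools}\label{sec:pool}

We will deduce Theorem~\ref{thm:main} from a result about any number
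$d+1\ge2$ of Forecasters.

\medskip
\noindent\textsc{Pooling protocol}

\noindent\textbf{Players:} Forecasters $0,\dots,d$, Learner, Reality

\noindent At step $n=1,2,\dots$:
\begin{quote}
  The Forecasters choose positive densities $\beta^0_n,\dots,\beta^d_n$
  with respect to $Q_n$.\\
  Learner chooses a probability density $s_n:\Omega\to[0,\infty)$
  with respect to $Q_n$.\\
  Reality chooses $\omega_n\in\Omega$.
\end{quote}

Let $x_n:=(\ln(\beta^i_n/\beta^0_n))_{i=1}^d$. The logarithmic pool with
weights $t\in\bbbr^d$ is
\[
  r_{n,t}:=\beta^0_ne^{\langle t,x_n\rangle-\Lambda_n(t)},\qquad
  \Lambda_n(t):=\ln\int\beta^0_ne^{\langle t,x_n\rangle}\dd Q_n,
\]
provided $\Lambda_n(t)<\infty$. The likelihoods of the pool and of Learner,
and Learner's \emph{regret}, are
\[
  \ell_N(t):=\prod_{n=1}^Nr_{n,t}(\omega_n),\qquad
  S_N:=\prod_{n=1}^Ns_n(\omega_n),\qquad
  R_N(t):=\ln\frac{\ell_N(t)}{S_N}.
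\]
Fix a compact set $T\subset\bbbr^d$ with non-empty interior and a bounded
open set $U\supset T$. We measure the Forecasters' disagreement by
\[
  v_n:=\sup_{t\in U}|\Lambda_n(t)|,\qquad V_N:=\sum_{n=1}^Nv_n .
\]

\begin{theorem}\label{thm:pool}
  There is a constant $C$, depending only on $T$ and $U$, with the following
  properties.
  \begin{enumerate}
  \item For any $\Omega$ and $N\ge1$, Learner has a strategy ensuring
    \[
      \sup_{t\in T}R_N(t)\le d(1-2^{-N})\ln(1+V_N)+C .
    \]
    With $1$ in place of $1-2^{-N}$, one strategy works for all $N$.
  \item If $\Omega=\{0,1,2,\dots\}$, then for any $N\ge1$ and $V>0$ the
    Forecasters and Reality have a joint strategy ensuring $V_N\le V$ and
    \[
      \sup_{t\in T}R_N(t)\ge d(1-2^{-N})\ln V-C .
    \]
  \item If $\Omega=\{0,1\}^d$, then for any $N\ge1$ and $V\in(0,2^N]$ they
    have a joint strategy ensuring $V_N\le V$ and
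    $\sup_{t\in T}R_N(t)\ge d\ln V-C$.
  \end{enumerate}
\end{theorem}

The exponent has a simple explanation. Suppose $d=1$ and the likelihood is
concentrated on an interval of length $1/\mu$. The Forecasters can make the
next observation distinguish between $m$ parts of this interval at a cost of
about $m^2\mu$ in disagreement. With a budget of $V$, one step therefore
takes $\mu$ to about $\sqrt{V\mu}$, and $N$ steps take $1$ to about
$V^{1-2^{-N}}$. The same recursion gives the stage lengths in bandit
algorithms with few switches \citep{CDS}.

In the rest of this section $C$ denotes constants that depend only on $T$ and
$U$ and may change from line to line.

\subsection{Proof of Part 1 of Theorem~\ref{thm:pool}}

We may assume that all $v_n$ are finite: once this fails, Learner can copy
Forecaster~0.

Choose $\rho>0$ such that every closed ball of radius $8d^2\rho$ centred in
$T$ lies in $U$. Cover $T$ by finitely many closed balls of radius $\rho$
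centred in $T$. Given a strategy for each ball, Learner can make $S_N$ the
average of their likelihoods by weighting their moves in proportion to their
current likelihoods. This adds a constant to the regret, so it is enough to
treat one ball.

After translating and rescaling $t$, this ball is the closed unit ball $B$,
and $r_{n,t}=g_ne^{\langle t,x_n\rangle-\Lambda_n(t)}$ for a positive
function $g_n$ and a rescaled $x_n$. On $8d^2B$ the function $\Lambda_n$ is
smooth, convex, and at most $v_n$ in absolute value. By convexity,
\begin{equation}\label{eq:gradient}
  |\nabla\Lambda_n|\le\frac{2v_n}{4d^2}\le v_n\qquad\text{on }4d^2B .
\end{equation}
Let $M_n$ be the maximum of $\ell_n$ over $B$, and let $J_n$ be the average
of $\ell_n$ over $2B$, so that $M_0=J_0=1$. When we integrate $M_n$ or $J_n$
with respect to $Q_n$, we regard it as a function of $\omega_n$ with the
earlier moves fixed. For example, $\int J_n\dd Q_n=J_{n-1}$.

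The first lemma bounds the integral of the maximized likelihood, the quantity
introduced by \citet{Sht}. Its proof discretizes a combination of position
and gradient. This idea is used by \citet{Dud} to approximate convex bodies;
see also \citet{Min} and, for bounds sensitive to the size of the body,
\citet{AFM}.

\begin{lemma}\label{lem:box}
  Let $\Pi\subset4d^2B$ be a closed rectangular box, of any orientation, with
  sides $a_1,\dots,a_d>0$, and let $W\ge1+v_n$. Then
  \[
    \int\max_{t\in\Pi}r_{n,t}\dd Q_n
    \le e^{d/4}\prod_{i=1}^d3\bigl(1+\sqrt{Wa_i}\bigr).
  \]
\end{lemma}

\begin{proof}
  Drop the index $n$ and take the coordinate axes parallel to the edges of
  $\Pi$. By \eqref{eq:gradient}, the values on $\Pi$ of
  \[
    y_i(t):=t_i\sqrt{W/a_i}+\partial_i\Lambda(t)\sqrt{a_i/W}
  \]
  lie in an interval of length $3\sqrt{Wa_i}$. Split it into at most
  $1+3\sqrt{Wa_i}$ pieces of length at most $1$. Give each $t\in\Pi$ a label
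  with $d$ entries. If $t_i$ is an endpoint of its range, the $i$th entry
  says which one; otherwise it says which piece contains $y_i(t)$. At most
  $\prod_i3(1+\sqrt{Wa_i})$ labels occur. Choose a representative point for
  each.

  Fix $\omega$. Let $t$ maximize $r_t(\omega)$ over $\Pi$, and let $u$ be the
  representative with the same label. For each $i$, either $t_i=u_i$, or
  $t_i$ is interior to its range. In the latter case
  $x_i(\omega)=\partial_i\Lambda(t)$ and $|y_i(t)-y_i(u)|\le1$. Hence
  \begin{align*}
    \ln\frac{r_t(\omega)}{r_u(\omega)}
    &=\langle t-u,\nabla\Lambda(t)\rangle-\Lambda(t)+\Lambda(u)\\
    &\le\sum_{i:\,t_i\ne u_i}
      (t_i-u_i)\bigl(\partial_i\Lambda(t)-\partial_i\Lambda(u)\bigr)
    \le\sum_{i:\,t_i\ne u_i}\frac{(y_i(t)-y_i(u))^2}{4}\le\frac d4,
  \end{align*}
  where we used the convexity of $\Lambda$ and then $pq\le(p+q)^2/4$. So
  $\max_\Pi r_t\le e^{d/4}\sum_ur_u$, the sum being over the representatives,
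  and each $r_u$ integrates to $1$.
\end{proof}

\begin{lemma}\label{lem:level}
  Let $n\ge0$, $W\ge1+V_n$, $0<\lambda\le M_n$, and
  $L:=\{t\in B:\ell_n(t)\ge\lambda\}$. Then $L$ is non-empty, compact and
  convex, and
  \[
    \vol\Bigl(L+\frac1{2W}B\Bigr)\le\frac{CJ_n}{\lambda}.
  \]
\end{lemma}

\begin{proof}
  For some vector $w$ we have
  $\ln\ell_n(t)=\text{const}+\langle w,t\rangle-\sum_{j\le n}\Lambda_j(t)$.
  This function is continuous and concave, which gives the first claim. Let
  $H:=\{u:|u|\le1/W,\ \langle w,u\rangle\ge0\}$. Then $L+H\subset2B$, and
  $\ell_n\ge\lambda/e$ on $L+H$ by \eqref{eq:gradient}. Therefore
  $\vol(L+H)\le e\vol(2B)J_n/\lambda$. The half-ball $H$ contains a ball of
  radius $1/(2W)$, and the result follows.
\end{proof}

Taking $\lambda=M_n$ gives $M_n\le C(1+V_n)^dJ_n$. The mixture strategy
$s_n:=J_n/J_{n-1}$ has $S_N=J_N$, so it proves the assertion of Part~1 about
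all $N$. The smaller coefficient comes from the next lemma.

\begin{lemma}\label{lem:step}
  There is $C_1\ge1$, depending only on $d$, such that for all $n\ge1$
  \[
    \int M_n\dd Q_n\le\bigl(C_1(1+V_n)^dM_{n-1}J_{n-1}\bigr)^{1/2}.
  \]
\end{lemma}

\begin{proof}
  Put $W:=1+V_n$ and, for $j=1,2,\dots$,
  \[
    \lambda_j:=2^{-j}M_{n-1},\qquad
    L_j:=\{t\in B:\ell_{n-1}(t)\ge\lambda_j\},\qquad
    L'_j:=L_j+\frac1{2W}B .
  \]
  By the theorem of \citet{John}, every convex body in $\bbbr^d$ contains an
  ellipsoid whose dilation by the factor $d$ about its centre contains the
  body. Apply this to $L'_j\subset2B$, and let $\Pi$ be the box circumscribed
  about the dilated ellipsoid along its axes. Then
  \[
    L'_j\subset\Pi\subset(2+2d^{3/2})B\subset4d^2B,\qquad
    \vol\Pi\le C\vol L'_j .
  \]
  Every side of $\Pi$ is at least $1/W$, because $L'_j$ contains a ball of
  that diameter. Lemma~\ref{lem:box}, and Lemma~\ref{lem:level} at time
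  $n-1$, now give
  \[
    \int\max_{t\in L_j}r_{n,t}\dd Q_n
    \le C(W^d\vol\Pi)^{1/2}\le C(W^dJ_{n-1}/\lambda_j)^{1/2}.
  \]
  Every $t\in B$ satisfies $\lambda_j\le\ell_{n-1}(t)\le2\lambda_j$ for some
  $j$. Thus $M_n\le\sum_j2\lambda_j\max_{L_j}r_{n,t}$, and
  \[
    \int M_n\dd Q_n\le C(W^dJ_{n-1})^{1/2}\sum_{j\ge1}\lambda_j^{1/2}
    \le C(W^dJ_{n-1}M_{n-1})^{1/2}.
  \]
  All constants in this argument depend only on $d$.
\end{proof}

Learner's strategy moves gradually from the average likelihood to the maximum
likelihood. For $0\le n\le N$ put
\[
  \theta_n:=2^{n-N},\qquad F_n:=M_n^{\theta_n}J_n^{1-\theta_n},
\]
and let Learner play $s_n:=F_n/\int F_n\dd Q_n$. He needs no advance bound on
$V_N$ to do so. By H\"older's inequality and Lemma~\ref{lem:step},
\[
  \int F_n\dd Q_n
  \le\Bigl(\int M_n\dd Q_n\Bigr)^{\theta_n}J_{n-1}^{1-\theta_n}
  \le\bigl(C_1(1+V_n)^d\bigr)^{\theta_{n-1}}F_{n-1}.
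\]
Since $F_0=1$, $F_N=M_N$ and $\sum_{n=1}^N\theta_{n-1}=1-2^{-N}$, we obtain
\[
  S_N\ge M_N\bigl(C_1(1+V_N)^d\bigr)^{-(1-2^{-N})},
\]
which completes the proof of Part~1. Both strategies keep $S_N$ positive.

\subsection{Proof of Parts 2 and 3 of Theorem~\ref{thm:pool}}\label{sec:lower}

The construction is a smoothed, many-way version of the bisection argument
for learning thresholds \citep{Lit}. Fix a cube $\Pi_0\subset T$ with edges
parallel to the axes and side $\delta_0>0$. Let $m_1,\dots,m_N$ be positive
integers, to be chosen later, and put
\[
  \mu_n:=m_1\cdots m_n\quad(\mu_0:=1),\qquad
  \delta_n:=\delta_0/\mu_n,\qquad\kappa_n:=(3/2)^{N-n}.
\]
At step $n$, divide the current cube $\Pi_{n-1}$ into $m_n^d$ cubes of side
$\delta_n$. Identify their centres $z$ with distinct observations, and let
$Q_n$ be the counting measure on these observations. Define
\[
  q_{n,t}(z):=\frac{\exp(-\kappa_n|t-z|^2/\delta_n^2)}
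  {\sum_{z'}\exp(-\kappa_n|t-z'|^2/\delta_n^2)},\qquad t\in\bbbr^d .
\]
Forecaster~$i$ announces $q_{n,e_i}$, where $e_0=0$ and $e_1,\dots,e_d$ is
the standard basis. (Off the support of $Q_n$ the densities are set to $1$.)
Reality will choose one of the centres, and its cube becomes $\Pi_n$.

Up to a term that does not involve $z$, the function $\ln q_{n,t}(z)$ is
affine in $t$. It follows that $r_{n,t}=q_{n,t}$ on the support of $Q_n$ for
every $t$. In particular,
\begin{equation}\label{eq:atmostone}
  \ell_N(t)\le1 .
\end{equation}

\begin{lemma}\label{lem:loss}
  For each centre $z$ at step $n$, the average of $-\ln q_{n,t}(z)$ over $t$
  in the cube centred at $z$ is at most $2d/\kappa_n$.
\end{lemma}

\begin{proof}
  Write $\kappa=\kappa_n\ge1$ and $u=(t-z)/\delta_n\in[-\frac12,\frac12]^d$.
  The distribution $q_{n,t}$ is a product over the coordinates, so
  \[
    -\ln q_{n,t}(z)
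    \le\sum_{i=1}^d\ln\sum_{j\in\mathbb Z}e^{-\kappa(j^2-2ju_i)}
    \le\sum_{i=1}^d\sum_{j\ne0}e^{-\kappa(j^2-2ju_i)}.
  \]
  The average of the term indexed by $i$ and $j$ is at most
  $e^{-\kappa(j^2-|j|)}/(2\kappa|j|)$. Finally,
  $\sum_{j\ge1}e^{-j(j-1)}/j<2$.
\end{proof}

Let $\bar R_n$ be the average of $R_n$ over $\Pi_n$. Reality chooses the
centre that maximizes $\bar R_n$. Consider the mean of $\bar R_n$ over her
$m_n^d$ options. The terms coming from earlier steps have mean
$\bar R_{n-1}$. The mean of $-\ln s_n(z)$ is at least $d\ln m_n$, by Jensen's
inequality. Together with Lemma~\ref{lem:loss}, this shows that her choice
satisfies $\bar R_n\ge\bar R_{n-1}+d\ln m_n-2d/\kappa_n$. As
$\sum_n1/\kappa_n\le3$,
\begin{equation}\label{eq:regret-lower}
  \max_{t\in T}R_N(t)\ge d\ln\mu_N-6d .
\end{equation}

Next we bound the disagreement. The $i$th component of $x_n(z)$ is
$2\kappa_nz_i/\delta_n^2$ plus a constant, so its oscillation over the
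centres is
\begin{equation}\label{eq:b}
  b_n:=2\kappa_n(m_n-1)\mu_n/\delta_0 .
\end{equation}
Being the logarithm of a ratio of two probability vectors, this component
takes a nonnegative value and a nonpositive value. Its absolute value is
therefore at most $b_n$, and $|\Lambda_n(t)|\le b_n\sum_i|t_i|$. Suppose that
for some $W>0$
\begin{equation}\label{eq:budget}
  (m_n-1)\mu_n\le2^{n-N}W,\qquad n=1,\dots,N .
\end{equation}
Then $\sum_nb_n\le(2W/\delta_0)\sum_{j\ge0}(3/4)^j=8W/\delta_0$. Hence
$V_N\le C_2W$ for a constant $C_2\ge1$ depending only on $T$ and $U$. We set
$W:=V/C_2$. It remains to make $\mu_N$ large subject to \eqref{eq:budget}.

For Part~2 take
\[
  m_n:=\max\Bigl(1,\bigl\lfloor(2^{n-N}W/\mu_{n-1})^{1/2}\bigr\rfloor\Bigr).
\]
Condition \eqref{eq:budget} is trivial if $m_n=1$, and otherwise follows from
$m_n\mu_n=m_n^2\mu_{n-1}\le2^{n-N}W$. Since
$\max(1,\lfloor y\rfloor)\ge y/2$,
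\[
  \log_2\frac W{\mu_n}\le1+\frac{N-n}2+\frac12\log_2\frac W{\mu_{n-1}}.
\]
Iterating, we get
\[
  \log_2\frac W{\mu_N}
  \le\sum_{j\ge0}2^{-j}\Bigl(1+\frac j2\Bigr)+2^{-N}\log_2W
  =3+2^{-N}\log_2W .
\]
Thus $\mu_N\ge W^{1-2^{-N}}/8$, and Part~2 follows from
\eqref{eq:regret-lower}.

For Part~3 let $k:=\max(0,\lfloor\log_2W\rfloor)$, so that $k\le N$. Take
$m_n:=2$ at the last $k$ steps and $m_n:=1$ before them. No step uses more
than $2^d$ observations. At the last $k$ steps
$\mu_n=2^{n-N+k}\le2^{n-N}W$, so \eqref{eq:budget} holds. Since
$\mu_N=2^k\ge W/2$, Part~3 also follows from \eqref{eq:regret-lower}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

From now on $d=1$, $\beta^0_n=\beta\I_n$, $\beta^1_n=\beta\II_n$, and
$t=(1+\alpha)/2$. Then $E_N(\alpha)=-\sum_{n\le N}\Lambda_n(t)$. Each
$\Lambda_n$ is convex and vanishes at $0$ and $1$. Let $T$ be the image of
$A$ under $\alpha\mapsto t$.

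In case~(a) take $U:=(0,1)$. The function $-\Lambda_n$ is nonnegative and
concave on $[0,1]$, so its maximum is at most twice its value at $\frac12$.
This gives $\frac14D^{[0]}_N\le V_N\le\frac12D^{[0]}_N$. In case~(b) take
$U:=((1+\gamma)/2,0)$. On the negative half-line $\Lambda_n$ is nonnegative,
non-increasing and, by Fatou's lemma, lower semicontinuous. This gives
$V_N=\frac{\gamma^2-1}4D^{[\gamma]}_N$. In both cases, passing between $V_N$
and $D^{[\gamma]}_N$ changes only the additive constants; for the lower
bounds we apply Theorem~\ref{thm:pool} with $V$ divided by a suitable
constant greater than $1$.

The functions $f\I_n\beta\I_n$ and $f\II_n\beta\II_n$ are legal moves for
Learner. Their likelihoods are
\[
  S\I_N:=\K\I_N\prod_{n=1}^N\beta\I_n(\omega_n),\qquad
  S\II_N:=\K\II_N\prod_{n=1}^N\beta\II_n(\omega_n),
\]
and the definitions give
\begin{equation}\label{eq:identity}
  \Delta_N(\alpha)=\ln\ell_N(t)-(1-t)\ln S\I_N-t\ln S\II_N .
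\end{equation}

\emph{Case (a).} For Part~1, the Sceptics take Learner's move $s_n$ from
Theorem~\ref{thm:pool} and bet $f\I_n:=s_n/\beta\I_n$ and
$f\II_n:=s_n/\beta\II_n$. Then $\Delta_N(\alpha)=R_N(t)$.

For Parts~2 and~3, the opponents play against the Learner who averages
$f\I_n\beta\I_n$ and $f\II_n\beta\II_n$ with weights proportional to
$S\I_{n-1}$ and $S\II_{n-1}$ (with equal weights if both vanish). His
likelihood is $S_N=(S\I_N+S\II_N)/2$. As $0<t<1$, \eqref{eq:identity} implies
\begin{equation}\label{eq:reduction}
  \Delta_N(\alpha)\ge R_N(t)-\ln2,
\end{equation}
and Theorem~\ref{thm:pool} applies.

\emph{Case (b).} Now $t<0$, and \eqref{eq:identity} reads
\begin{equation}\label{eq:negative}
  \Delta_N(\alpha)=\ln\frac{\ell_N(t)}{S\I_N}+|t|\ln\frac{S\II_N}{S\I_N}.
\end{equation}
For Part~1, Sceptic~I averages Learner's move $s_n$ and the density
$f\II_n\beta\II_n$ in the same way, and divides the result by $\beta\I_n$. He
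can do so because he moves after Sceptic~II. Then $S\I_N=(S_N+S\II_N)/2>0$,
and $\Delta_N(\alpha)\le R_N(t)+(1+|t|)\ln2$.

For Parts~2 and~3, the Forecasters and Reality use the strategy of
Sect.~\ref{sec:lower} against the Learner $s_n:=f\I_n\beta\I_n$. Sceptic~II
bets $f\II_n:=1/(m_n\beta\II_n)$, so that $S\II_N=1/\mu_N$. If $S\I_N=0$, the
shortfall is $+\infty$. Otherwise, by \eqref{eq:regret-lower}, some $t\in T$
satisfies $\ell_N(t)/S\I_N\ge e^{-6}\mu_N$. By \eqref{eq:atmostone}, this
also gives $S\I_N\le e^6/\mu_N=e^6S\II_N$. Substituting both inequalities in
\eqref{eq:negative}, we find
\[
  \Delta_N(\alpha)\ge\ln\mu_N-6(1+|t|).
\]
The lower bounds on $\mu_N$ in Sect.~\ref{sec:lower} complete the proof.

\begin{remark}
  The excess over the coefficient $\frac12$ in case~(a) requires large
  likelihood ratios. Suppose Forecaster~II is $c$-timid in the sense of
  \citet{V09}, that is, $1/c\le\beta\II_n/\beta\I_n\le c$. The densities
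  $r_{n,t}$, $t\in[0,1]$, are then within a factor of $c^2$ of each other,
  and so are the variances $\Lambda_n''(t)$. Since
  $-\Lambda_n(\frac12)\ge\frac18\min_{[0,1]}\Lambda_n''$, we have
  $(\ln\ell_N)''\ge-2c^2D^{[0]}_N$ on $[0,1]$. On one side of any $t\in T$,
  the likelihood therefore stays above $\ell_N(t)/e$ on an interval whose
  length is of order $(1+D^{[0]}_N)^{-1/2}$. The uniform mixture over $[0,1]$
  thus has shortfall at most $\frac12\ln(1+D^{[0]}_N)+C(A,c)$.
\end{remark}

\section{The whole interval of orders}\label{sec:whole}

The constant in Theorem~\ref{thm:main} depends on $A$, and one may ask
whether $A$ could be all of $(-1,1)$. Orders close to $-1$ are of particular
interest, since they lead to the Kullback--Leibler divergence. The following
example shows that no function of the target tending to infinity, however
slowly, can be guaranteed as a lower bound on the gain for all
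$\alpha\in(-1,1)$ and all $N$.

\begin{proposition}\label{prop:none}
  Let $\Omega=\{0,1\}$. For every joint strategy of the Sceptics there are a
  play of the game, a sequence $\alpha_N\downarrow-1$ and a constant $C$ such
  that, for infinitely many $N$,
  \[
    G_N(\alpha_N)\le C,\qquad
    E_N(\alpha_N)\ge\ln\ln\frac1{1+\alpha_N}-C .
  \]
\end{proposition}

We must therefore allow a penalty that depends on the order. Call a function
$h:(-1,1)\to\bbbr$ \emph{regular} if it is differentiable and
$(1-\alpha^2)h'(\alpha)$ is bounded.

\begin{theorem}\label{thm:test}
  Let $\Omega=\{0,1\}$ and let $h$ be regular. The Sceptics have a joint
  strategy ensuring, for some constant $C$ independent of the play,
  \begin{equation}\label{eq:penalty}
    \Delta_N(\alpha)\le\ln\bigl(1+E_N(\alpha)\bigr)+h(\alpha)+C
    \quad\text{for all $N$ and all $\alpha\in(-1,1)$}
  \end{equation}
  if and only if
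  \begin{equation}\label{eq:test}
    \int_{-1}^1\frac{e^{-h(\alpha)}}{1-\alpha^2}\dd\alpha<\infty .
  \end{equation}
  The ``if'' part holds for every $\Omega$.
\end{theorem}

For example, the penalty $h(\alpha)=p\ln\ln(e/(1-\alpha^2))$ is attainable
exactly when $p>1$. An iterated logarithm of this kind arises from the mixing
in the proof of Vovk's Theorem~3. For unrestricted likelihood ratios it has
to be paid in addition to the logarithm of the divergence.

\subsection{Proof of Proposition~\ref{prop:none}}

At step $n$, Forecaster~I gives probability $p_n:=1/((n+2)\ln(n+2))$ to the
observation $0$, and Forecaster~II gives probability $\exp(-(n+2)!)$ to the
observation $1$. If the observations are drawn independently from
Forecaster~I's forecasts, then $\K\I_n$ is a nonnegative martingale and so is
bounded almost surely. Since $\sum_np_n=\infty$, almost surely $\omega_n=0$
infinitely often. Fix a play with both properties, and let $\alpha_N$
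correspond to $t_N:=1/(N+1)!$.

A bet multiplies the capital by at most the reciprocal of the forecast
probability of the observation. So $\omega_N=0$ implies
\[
  \ln\K\II_N\le\sum_{n<N}(n+2)!+\ln2\le2(N+1)!,
\]
and hence $G_N(\alpha_N)\le\ln\sup_{n\ge0}\K\I_n+2$. On the other hand,
\[
  e^{\Lambda_N(t_N)}\le p_N^{1-t_N}+e^{-(N+2)}=O(p_N),
\]
and $\Lambda_n(t_N)\le0$ for all $n$. Therefore
$E_N(\alpha_N)\ge\ln(1/p_N)-O(1)$. By Stirling's formula,
$\ln(1/p_N)=\ln\ln(1/(1+\alpha_N))+O(1)$ as $N\to\infty$.

\subsection{Proof of Theorem~\ref{thm:test}}

We write $h$ and $E_N$ as functions of $t$. Condition \eqref{eq:test} says
that
\[
  \pi(t):=\frac{e^{-h(t)}}{t(1-t)}
\]
is integrable on $(0,1)$.

\emph{Sufficiency.} We use the method of mixtures of \citet{Vil} and
\citet{Rob}. Both Sceptics follow the Learner whose likelihood is
$S_N=\int_0^1\ell_N\pi\dd t\big/\int_0^1\pi\dd t$, so that
$\Delta_N(\alpha)=R_N(t)$. Fix $t$ and put
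\[
  \eta:=\frac{t(1-t)}{2(1+E_N(t))}.
\]
By regularity, $\pi(t+u)\ge\epsilon\pi(t)$ for $|u|\le\eta$, where
$\epsilon>0$ depends only on $h$. As $E_N$ is concave and nonnegative on
$[0,1]$, for such $u$ we also have
\[
  E_N(t+u)\ge E_N(t)\Bigl(1-\frac{|u|}{t(1-t)}\Bigr)\ge E_N(t)-\frac12 .
\]
The function $\ln\ell_N-E_N$ is affine. So $\ell_N\ge e^{-1/2}\ell_N(t)$ on
at least one of the intervals $[t-\eta,t]$ and $[t,t+\eta]$, and
\[
  \int_0^1\ell_N(s)\pi(s)\dd s\ge\epsilon e^{-1/2}\eta\,\pi(t)\ell_N(t)
  =\frac{\epsilon e^{-1/2}}2\,\frac{e^{-h(t)}\ell_N(t)}{1+E_N(t)}.
\]
This is \eqref{eq:penalty}.

\emph{Necessity.} Fix a strategy ensuring \eqref{eq:penalty}, and fix $N$.
Let the Forecasters play as in Sect.~\ref{sec:lower}, with $\Pi_0=[0,1]$ and
all $m_n=2$. We consider all $2^N$ sequences of Reality's moves, one for each
dyadic interval $\Pi_N$ of length $2^{-N}$. The values of
$S_N=(S\I_N+S\II_N)/2$ on these plays sum to $1$.

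We first bound the target. If $a$ is the midpoint of $\Pi_{n-1}$, the log
odds of the right half under $q_{n,t}$ are $b_n(t-a)$, with $b_n$ given by
\eqref{eq:b}. Put $\phi(s):=\ln(1+e^{b_n(s-a)})$. Then
$0\le\phi(s)-b_n(s-a)^+\le\ln2$, and
\begin{align*}
  -\Lambda_n(t)&=(1-t)\phi(0)+t\phi(1)-\phi(t)\\
  &\le\ln2+b_n\bigl(t(1-a)-(t-a)^+\bigr)\le1+b_nt(1-t).
\end{align*}
Since $\sum_nb_n\le8\cdot2^N$, we have $E_N(t)\le N+8\cdot2^Nt(1-t)$ on every
play.

For $t\in(0,1)$ that is not a dyadic rational, let $\ell^*_N(t)$ be the value
of $\ell_N(t)$ on the play with $t\in\Pi_N$. On that play,
\eqref{eq:reduction} and \eqref{eq:penalty} give
\[
  \frac{\ell^*_N(t)e^{-h(t)}}{1+N+8\cdot2^Nt(1-t)}\le2e^CS_N .
\]
Integrating over $\Pi_N$, summing over the plays and multiplying by $2^N$, we
obtain
\begin{equation}\label{eq:kraft}
  \int_0^1\frac{\ell^*_N(t)e^{-h(t)}}{(1+N)2^{-N}+8t(1-t)}\dd t\le2e^C .
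\end{equation}

Now fix a dyadic interval $\Gamma$ of length $2^{-k}$ and let $N\to\infty$.
The function $-\ln\ell^*_N$ is a sum of $N$ nonnegative terms, one for each
step. By Lemma~\ref{lem:loss}, the average of the $n$th term over $\Gamma$ is
at most $2/\kappa_n$ if $n\ge k$, and at most $2^{k-n}\cdot2/\kappa_n$ if
$n<k$. The former bounds sum to at most $6$. The latter tend to $0$, because
$\kappa_n=(3/2)^{N-n}$. By Jensen's inequality,
\[
  \liminf_{N\to\infty}\int_\Gamma\ell^*_N(t)\dd t\ge e^{-6}|\Gamma| .
\]
The factor multiplying $\ell^*_N$ in \eqref{eq:kraft} tends to $\pi/8$
uniformly on compact subsets of $(0,1)$. Hence every finite family of
non-overlapping closed dyadic intervals $\Gamma\subset(0,1)$ satisfies
\[
  \sum_\Gamma|\Gamma|\min_\Gamma\pi\le16e^{C+6}.
\]
As $\pi$ is continuous, $\int_0^1\pi\dd t\le16e^{C+6}$, which proves
\eqref{eq:test}.

\section{A measure-theoretic maximal inequality}

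Let $\Omega=\{0,1,2,\dots\}$, and let $\mathbb P\I$ and $\mathbb P\II$ be
mutually absolutely continuous probability measures on $\Omega^N$. The
Forecasters announce the conditional distributions of the next observation,
with $Q_n$ the counting measure on their common support. Put
\[
  Z_N(\alpha):=
  \Bigl(\frac{\mathrm d\mathbb P\II}{\mathrm d\mathbb P\I}\Bigr)^{\frac{1+\alpha}2}
  e^{E_N(\alpha)} .
\]
This is Sceptic~I's final capital under Vovk's strategy of order
$\alpha\in(-1,1)$, and its expectation $\mathbb E\I Z_N(\alpha)$ under
$\mathbb P\I$ is $1$. Our results determine how large the expectation can
become when $\alpha$ is chosen with hindsight.

\begin{corollary}
  Let $A\subset(-1,1)$ be a compact interval of positive length. There is
  $C=C(A)$ such that the following hold for all $N\ge1$ and $V\ge1$.
  \begin{enumerate}
  \item If $D^{[0]}_N\le V$ almost surely, then
    $\mathbb E\I\sup_{\alpha\in A}Z_N(\alpha)\le CV^{1-2^{-N}}$.
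  \item For some pair of measures with $D^{[0]}_N\le V$ almost surely, this
    expectation is at least $V^{1-2^{-N}}/C$.
  \item If both measures are product measures and $D^{[0]}_N\le V$, it is at
    most $C\sqrt V$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  The expectation equals the sum $\Sigma$ of $\sup_T\ell_N$ over the common
  support of the two measures. For Part~1, use Theorem~\ref{thm:pool} to
  bound each term by $CV^{1-2^{-N}}S_N$; the values of $S_N$ sum to $1$.

  The Forecasters' moves in Sect.~\ref{sec:lower} depend only on the past
  observations, so they define two measures with the same finite support. Let
  Learner play the conditional distributions of $\sup_T\ell_N/\Sigma$, as in
  \citet{Sht}. Then $\sup_TR_N=\ln\Sigma$ on the whole support, and Part~2
  follows from Part~2 of Theorem~\ref{thm:pool}.

  For product measures, regard the whole sequence as one observation in the
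  countable space $\Omega^N$. Hellinger integrals multiply over independent
  coordinates, so this changes neither $Z_N$ nor $D^{[0]}_N$. Part~3 is now
  Part~1 for a game of one step.
\end{proof}

For a fixed order, the identity $\mathbb E\I Z_N(\alpha)=1$ is the same in
Kakutani's setting of independent observations as in the dependent setting of
Kabanov, Liptser and Shiryaev. Uniformity in the order separates the two. The
expected supremum is $O(\sqrt V)$ in the former, whereas in the latter it can
be of order $V^{3/4}$ after two observations and of order $V$ after
$\log_2\ln V$ observations.

\end{document}
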